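# The Tightest Bound of Sensitivity Analysis: One Linear Score Is as Hard as the Whole Updated Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

When a training set is modified, sensitivity analysis encloses a linear score of the updated classifier in an interval without retraining. A score is only one number, so one may hope to bound it with fewer passes through the data than the whole coefficient vector requires. We show that this hope fails for tests that rely only on convexity and smoothness. For a $C$-strongly convex, $L$-smooth objective, $N$ passes are known to shrink the radius $r$ of the initial sphere to $\rho^N r$, where $\rho=1-\sqrt{C/L}$. We prove that in dimension at least $2N+2$, the best deterministic test designed for one given unit score has worst-case width **exactly** $2\rho^N r$ if the score direction is orthogonal to the initial gradient. For every other direction and $N\ge1$ the width is strictly smaller, but the relative gain is at most $\rho^N$. We also determine, with the sharp leading constant, the smallest margin at which $N$ passes can decide the label of a test instance. The proof uses an adaptive adversary that keeps two candidate classifiers with fixed scores and is governed by a $2\times2$ matrix.

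## 1. INTRODUCTION

Large training sets gain and lose instances continually, and each change moves the optimal classifier. Incremental learning computes the new classifier from the old one, by parametric programming [4] or by a warm start [5]. Often, however, the user needs only one coefficient or one predicted label. Both are determined by a linear score $\boldsymbol\eta^\top\mathbf w_1^\star$ of the updated coefficient vector $\mathbf w_1^\star$. Two categories of earlier work give guaranteed bounds on such a score.

The first category avoids the unchanged data. Okumura et al. [2] enclose $\mathbf w_1^\star$ in a sphere computed from the modified instances. Hanada et al. [3] use duality gaps to treat more general modifications. Zhou et al. [1] observe that a gradient of the updated objective gives a half space containing $\mathbf w_1^\star$, and propose cutting the sphere with it. An exact gradient costs one pass through the data. Their proposal therefore leads to our question: *how tight can the bound on one given score become after $N$ passes, if every pass is chosen for that score?*

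The second category uses passes to locate the whole vector. Bubeck et al. [6] shrink an enclosing sphere at an accelerated rate. The triple momentum method [7] and ITEM [8] improve this rate, and Drori and Taylor [9] prove that ITEM is optimal. The closest result is that of Vernimmen et al. [10, Theorem 4.6]. They show that, given the initial gradient norm, a suitably initialized triple momentum method attains the minimax distance to the minimizer. In our notation this distance is $\rho^N r$. Drori [11] obtains exact results for function values.

These lower bounds do not answer our question. They follow the resisting oracle of [12], which hides the remaining error in a direction chosen *after* the queries and orthogonal to all of them. Our direction $\boldsymbol\eta$ is announced first, and the test may query along it. Such knowledge can matter in linear problems. Gauss quadrature computes $\mathbf g^\top\mathbf A^{-1}\mathbf g$ at the square of the rate at which conjugate gradients compute $\mathbf A^{-1}\mathbf g$ [13], and adjoint methods exploit a similar effect [14].

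This paper makes three contributions.

- Firstly, we construct an adversary that keeps the uncertainty in an announced direction.
- Secondly, we find the exact minimax tightness for scores orthogonal to the initial gradient, for every $N$ and every condition number. We prove that these are precisely the hardest scores, and that all scores have the same asymptotic constant.
- Thirdly, we derive the limits of the coefficient task and the label task.

Section 2 defines the model and the tasks. Section 3 proves the results. Section 4 evaluates the bounds, and Section 5 concludes.

## 2. NOTATION AND BACKGROUND

### 2.1 Problem Setup

Let $\mathbf w_0^\star\in\mathbb R^d$ minimize the L2-regularized mean loss on $n_0$ instances. Adding a set $\mathcal A$ and removing a set $\mathcal S$ gives a data set $\mathcal D_1$ of size $n_1$. The updated classifier $\mathbf w_1^\star$ minimizes
$$f(\mathbf w)=\frac C2\|\mathbf w\|^2+\frac1{n_1}\sum_{i\in\mathcal D_1}\ell_i(\mathbf w),$$
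where the losses $\ell_i$ are convex and differentiable. By the optimality of $\mathbf w_0^\star$, the initial gradient involves only the modified instances:
$$\mathbf g:=\nabla f(\mathbf w_0^\star)=\frac1{n_1}\Big((n_1-n_0)C\mathbf w_0^\star+\sum_{i\in\mathcal A}\nabla\ell_i(\mathbf w_0^\star)-\sum_{i\in\mathcal S}\nabla\ell_i(\mathbf w_0^\star)\Big).$$
We assume $\mathbf g\ne\mathbf 0$.

Fix $L>C>0$. Let $\mathcal F$ be the class of $C$-strongly convex functions with $L$-Lipschitz gradient that have the given value and gradient at $\mathbf w_0^\star$. Every $f\in\mathcal F$ arises from a data modification. Give each retained instance the convex loss $f-\frac C2\|\cdot\|^2$, and remove one instance whose loss has gradient $-n_1\mathbf g-C\mathbf w_0^\star$ at $\mathbf w_0^\star$. The removed instance can be the same for all $f$.

A *pass* returns $f(\mathbf w)$ and $\nabla f(\mathbf w)$ at one query point $\mathbf w$. An *$N$-pass test* is a deterministic procedure that knows $\mathcal F$, $N$ and a unit vector $\boldsymbol\eta$, and makes $N$ adaptive passes. Its query points, memory and computation are unrestricted. We write
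$$s=\sqrt{C/L},\qquad \rho=1-s,\qquad \chi=\frac{|\boldsymbol\eta^\top\mathbf g|}{\|\mathbf g\|},$$
$$\mathbf q=\mathbf w_0^\star-\Big(\frac1C+\frac1L\Big)\frac{\mathbf g}2,\qquad r=\Big(\frac1C-\frac1L\Big)\frac{\|\mathbf g\|}2 .$$
As $L\to\infty$, the sphere with center $\mathbf q$ and radius $r$ becomes the sphere of [2]. **Unless stated otherwise, $d\ge2N+2$.**

### 2.2 Sensitivity analysis tasks

#### 2.2.1 Task 1. Sensitivity of coefficients

A test is *safe* if it returns an interval containing $\boldsymbol\eta^\top\mathbf w_1^\star$ for every $f\in\mathcal F$. As in [1], tightness means the length of this interval. The best guaranteed tightness is
$$T_N^\star(\boldsymbol\eta)=\inf_{\text{safe }N\text{-pass tests}}\ \sup_{f\in\mathcal F}\ (\text{length of the interval}).$$
The $j$th coefficient corresponds to $\boldsymbol\eta=\mathbf e_j$.

#### 2.2.2 Task 2. Sensitivity of test instance labels

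For a test instance $\mathbf x\neq\mathbf 0$, put $\boldsymbol\eta=\mathbf x/\|\mathbf x\|$. Let $\gamma_N^\star(\mathbf x)$ be the infimum of the margins $\gamma>0$ for which some $N$-pass test returns the sign of $\boldsymbol\eta^\top\mathbf w_1^\star$ correctly whenever $f\in\mathcal F$ and $|\boldsymbol\eta^\top\mathbf w_1^\star|\ge\gamma$.

## 3. SENSITIVITY ANALYSIS VIA TWO CANDIDATES

We first recall how the sphere shrinks. We then keep two candidates for $\mathbf w_1^\star$ consistent with all passes, and finally apply the result to both tasks.

### 3.1 Region Test

#### 3.1.1 Sphere

Put $\mu=CL/(L-C)$. The following change of variables is standard.

**Lemma 1 (Envelope Form).** A function $f$ is $C$-strongly convex with $L$-Lipschitz gradient if and only if
$$f(\mathbf w)=\min_{\mathbf a}\Big\{\mu h(\mathbf a)+\frac\mu2\|\mathbf a\|^2+\frac L2\|\mathbf w-\mathbf a\|^2\Big\}\tag{1}$$
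for a closed proper convex function $h$. The points $\mathbf a=\mathbf w-\nabla f(\mathbf w)/L$ and $\mathbf b=\mathbf w-\nabla f(\mathbf w)/C$ form the unique pair with
$$\mathbf a=(1-s^2)\mathbf w+s^2\mathbf b,\qquad-\mathbf b\in\partial h(\mathbf a).\tag{2}$$
A pass at $\mathbf w$ is thus equivalent to the *record* $(\mathbf a,\mathbf b,h(\mathbf a))$. A point $\mathbf v$ minimizes $f$ if and only if $-\mathbf v\in\partial h(\mathbf v)$.

*Proof.* A closed proper convex function is $\lambda$-strongly convex if and only if its conjugate has a $(1/\lambda)$-Lipschitz gradient [15]. The condition on $f$ therefore says that $f^*-\|\cdot\|^2/(2L)$ is convex with $(1/\mu)$-Lipschitz gradient. Conjugating gives (1).

The optimality condition in (1) is $\nabla f(\mathbf w)=L(\mathbf w-\mathbf a)\in\mu(\mathbf a+\partial h(\mathbf a))$, which is (2). Finally, $\nabla f(\mathbf w)=\mathbf 0$ means $\mathbf a=\mathbf b=\mathbf w$. ∎

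In the proofs we move the origin to $\mathbf q$ before applying Lemma 1, and we add a constant to $f$. The record at $\mathbf w_0^\star$ then satisfies
$$\mathbf a_0=-\mathbf b_0=r\,\mathbf g/\|\mathbf g\|,\qquad h(\mathbf a_0)=r^2.$$
For the record of pass $n$, define the affine functions
$$A_n(\mathbf v)=h(\mathbf a_n)+\mathbf a_n^\top\mathbf v,\qquad B_n(\mathbf v)=h(\mathbf a_n)-\mathbf b_n^\top(\mathbf v-\mathbf a_n).$$
If $\mathbf v$ is the minimizer, the subgradient inequalities at $\mathbf v$ and at $\mathbf a_l$ give
$$A_n(\mathbf v)-\|\mathbf v\|^2\ \ge\ h(\mathbf v)\ \ge\ B_l(\mathbf v)\qquad\text{for all }n,l.\tag{3}$$
Put $\bar B_0=B_0$, $\bar B_{n+1}=\rho^2\bar B_n+(1-\rho^2)B_{n+1}$, and
$$\Phi_n(\mathbf v)=A_n(\mathbf v)-\bar B_n(\mathbf v)-\|\mathbf v\|^2.$$
Then $\Phi_0(\mathbf v)=r^2-\|\mathbf v\|^2$, and every $\Phi_n$ is nonnegative at the minimizer.

The next proposition is the triple momentum bound [7, 10]. We include its proof because we need it for an arbitrary starting center.

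**Proposition 1 (Iterated Sphere Test).** Choose any $\mathbf q_0$. Make pass $n+1$ at $(\rho\mathbf a_n+2s\mathbf q_n)/(1+s)$, and put $\mathbf q_{n+1}=\rho\mathbf q_n+s\mathbf b_{n+1}$. Then for all $\mathbf v$,
$$\Phi_N(\mathbf v)+\|\mathbf v-\mathbf q_N\|^2\le\rho^{2N}\big(r^2+\|\mathbf q_0\|^2-2\mathbf q_0^\top\mathbf v\big).\tag{4}$$
In particular, the choice $\mathbf q_0=\mathbf 0$ places the minimizer within $\rho^Nr$ of $\mathbf q_N$.

*Proof.* Write $\mathbf a=\mathbf a_{n+1}$ and $\mathbf b=\mathbf b_{n+1}$. By (2), $\mathbf a=\rho^2\mathbf a_n+2s\rho\,\mathbf q_n+s^2\mathbf b$. Convexity gives $A_{n+1}(\mathbf v)-A_n(\mathbf v)\le(\mathbf v-\mathbf b)^\top(\mathbf a-\mathbf a_n)$. Also,
$$A_{n+1}(\mathbf v)-B_{n+1}(\mathbf v)-\|\mathbf v\|^2=(\mathbf v-\mathbf b)^\top(\mathbf a-\mathbf v).$$
Adding these relations with weights $\rho^2$ and $1-\rho^2=2s\rho+s^2$ yields
$$\begin{aligned}\Phi_{n+1}(\mathbf v)-\rho^2\Phi_n(\mathbf v)&\le-2s\rho(\mathbf v-\mathbf b)^\top(\mathbf v-\mathbf q_n)-s^2\|\mathbf v-\mathbf b\|^2\\&=\rho^2\|\mathbf v-\mathbf q_n\|^2-\|\mathbf v-\mathbf q_{n+1}\|^2 .\end{aligned}$$
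Induction gives (4). ∎

#### 3.1.2 Two Candidates

The adversary will answer each query by adding one affine piece to $h$. This piece mixes the two candidates with a parameter $\tau$ and has a slope in a new direction. The candidates then move in that direction, generally by different amounts, while their scores stay fixed. We first state the algebraic condition that makes this possible.

Indices $i,j$ range over $\{+1,-1\}$. For $2\times2$ matrices, write $\mathbf M\sqsubseteq\mathbf M'$ if $M_{ij}\le M'_{ij}$ for all $i,j$, with equality when $i=j$. Given $\mathbf M$ and $\tau\in[-1,1]$, put
$$\theta_j=\frac{1+j\tau}2,\qquad X_i=\sum_jM_{ij}\theta_j,\qquad\Gamma=\sum_i\theta_iX_i .$$

**Definition (Resistant Matrix).** A matrix is *$0$-resistant* if its diagonal is nonnegative. For $n\ge1$, $\mathbf M$ is *$n$-resistant* if there are continuous functions $m>0$ and $p_+,p_-\ge0$ of $\tau\in[-1,1]$ such that, for every $\tau$,
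$$\sum_j\theta_jp_j\ge s(m-s\Gamma),\tag{5}$$
$$\Big(M_{ij}-\frac smX_iX_j-p_j\Big)_{ij}\sqsubseteq\text{ some }(n-1)\text{-resistant matrix}.\tag{6}$$

Positive multiples of an $n$-resistant matrix are $n$-resistant, as one sees by scaling $m$ and $p_\pm$.

**Lemma 2 (Resisting Oracle).** Let $\mathbf v_+,\mathbf v_-$ be multiples of $\boldsymbol\eta$, and let $c_j\le r^2+\mathbf a_0^\top\mathbf v_j$ and $\psi_i\ge\mathbf a_0^\top\mathbf v_i$. Suppose that
$$(c_j-\psi_i-\mathbf v_i^\top\mathbf v_j)_{ij}\sqsubseteq\mathbf M$$
for an $N$-resistant $\mathbf M$. Then every $N$-pass test receives identical answers from two objectives in $\mathcal F$ whose minimizers have the scores $\boldsymbol\eta^\top\mathbf v_+$ and $\boldsymbol\eta^\top\mathbf v_-$.

*Proof.* After $n$ passes we keep a finite maximum $h_n$ of affine functions that produces all records so far. We also keep $\mathbf v_j,c_j,\psi_i$, with the scores $\boldsymbol\eta^\top\mathbf v_j$ unchanged, such that:

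1. $c_j-\mathbf v_j^\top\mathbf a_l\le h_n(\mathbf a_l)$ for both $j$ and all $0\le l\le n$;
2. $h_n(\mathbf v_i)\le\psi_i$ for both $i$;
3. $(c_j-\psi_i-\mathbf v_i^\top\mathbf v_j)_{ij}\sqsubseteq\mathbf M$ for an $(N-n)$-resistant $\mathbf M$.

Initially these conditions hold with $h_0(\mathbf v)=\mathbf a_0^\top\mathbf v$.

Let $n<N$, and let $\mathbf w$ be the next query. Choose a unit vector $\mathbf e$ orthogonal to $\boldsymbol\eta$, to $\mathbf a_0$, to all queries including $\mathbf w$, and to the vectors $\mathbf e$ of earlier passes. These are at most $2N+1$ vectors. By the construction below and (2), their span contains the current candidates, the slopes of $h_n$, and all earlier $\mathbf a_l$.

For each $\tau$, take $m,p_\pm$ from the definition and set
$$\varphi(\mathbf v)=\sum_j\theta_j(c_j-\mathbf v_j^\top\mathbf v)-\sqrt{m/s}\;\mathbf e^\top\mathbf v,\qquad h_{n+1}=\max(h_n,\varphi),$$
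$$\mathbf v_j'=\mathbf v_j+\sqrt{s/m}\,X_j\,\mathbf e,\qquad c_j'=c_j-p_j,\qquad\psi_i'=\psi_i .$$
Condition 1 gives $\varphi(\mathbf a_l)\le h_n(\mathbf a_l)$. Hence the old values and subgradients, and so the old records, are preserved. Condition 1 persists for $l\le n$ because $p_j\ge0$.

Condition 2 persists because $h_n(\mathbf v_i')=h_n(\mathbf v_i)$ and, by condition 3,
$$\varphi(\mathbf v_i')=\sum_j\theta_j(c_j-\mathbf v_j^\top\mathbf v_i)-X_i\le\psi_i.$$
Condition 3 persists by (6).

It remains to choose $\tau$ so that condition 1 holds at the new record. Let $\mathbf a,\mathbf b$ solve (2) for $h_{n+1}$ and $\mathbf w$, and put
$$F_j(\tau)=\varphi(\mathbf a)-c_j'+\mathbf v_j'^\top\mathbf a .$$
The minimizer $\mathbf a$ of the strongly convex problem (1) depends continuously on $\tau$, so each $F_j$ is continuous.

The vector $-\mathbf b$ is a convex combination of slopes of $h_{n+1}$. Thus (2) gives $\mathbf e^\top\mathbf a=\lambda s^2\sqrt{m/s}$ for some $\lambda\in[0,1]$. By (5) and $p_\pm\ge0$,
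$$\sum_j\theta_jF_j(\tau)=\sum_j\theta_jp_j-\lambda s(m-s\Gamma)\ge0 .$$
The closed sets $\{F_+\ge0\}$ and $\{F_-\ge0\}$ therefore cover $[-1,1]$. The first contains $1$ and the second contains $-1$. Since the interval is connected, they intersect. We choose $\tau$ in the intersection and answer according to $h_{n+1}$.

After $N$ passes, define $h^j(\mathbf v)=\max\{h_N(\mathbf v),\,c_j-\mathbf v_j^\top\mathbf v\}$. By condition 1, both functions produce all the records. By conditions 2 and 3,
$$c_j-\|\mathbf v_j\|^2\ge\psi_j\ge h_N(\mathbf v_j).$$
So $-\mathbf v_j\in\partial h^j(\mathbf v_j)$, and $\mathbf v_j$ minimizes the objective (1) built from $h^j$. ∎

The main step is to find resistant matrices that lose nothing against Proposition 1.

**Lemma 3 (Resistant Family).** Let $n\ge1$ and $\beta\in[-1,1]$. Put $G=\rho^{1-n}$ and $k=2G-1$. Then the matrix
$$M^{n,\beta}_{ij}=\frac{G^2}{\rho^2}-(i+k\beta)(j-\beta)$$
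is $n$-resistant.

*Proof.* We use induction on $n$. Put $u=\beta-\tau$, $y=\rho u$, $I=i-\tau$ and $J=j-\tau$. Since $\sum_j\theta_jJ=0$, we have
$$\begin{gathered}M^{n,\beta}_{ij}=\Gamma+uI-(2G\beta-u)J-IJ,\\ X_i=\Gamma+uI,\qquad\Gamma=\frac{G^2}{\rho^2}+2G\beta u-u^2 .\end{gathered}\tag{7}$$

**(a) The case $n=1$.** Here $G=k=1$, and
$$M_{jj}=\rho^{-2}-1+\beta^2,\qquad X_j=\rho^{-2}+(j+\beta)u,\qquad\Gamma=\rho^{-2}+\beta^2-\tau^2.$$
Choose $m=\rho^{-2}+u^2$ and $p_j=M_{jj}-sX_j^2/m$. The matrix in (6) then has zero diagonal, so it is $0$-resistant. Lagrange's identity gives
$$\frac{X_j^2}m=\rho^{-2}+(j+\beta)^2-\frac{(j+\tau)^2}{1+y^2},$$
and hence
$$p_j=\frac{(s-j\rho\beta)^2}\rho+\frac{s(j+\tau)^2}{1+y^2}\ge0 .$$
Averaging, and then substituting $\rho\beta=y+\rho\tau$, proves (5):
$$\begin{aligned}\sum_j\theta_jp_j-s(m-s\Gamma)&=\rho^2\beta^2-s-(s+s^2)\tau^2+\frac{s(1+3\tau^2)}{1+y^2}\\&=\rho(y+\tau)^2+s\,\frac{(y^2-\tau^2)^2+\tau^2(1-\tau^2)}{1+y^2}\ \ge0 .\end{aligned}$$

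**(b) The move for $n\ge2$.** The inequality $ab\le(a+b)^2/4$ gives $k(\tau+k\beta)(\tau-\beta)\le G^2\tau^2$. Since $k\ge1$, it follows that
$$\Gamma=G^2/\rho^2-(\tau+k\beta)(\tau-\beta)>0.$$
Choose
$$m=\Gamma+2\rho Gu^2,\qquad\bar m=\Gamma+2Gu^2,\qquad\beta'=\rho\beta+s\tau\in[-1,1].$$
Then $m>0$ and $m-s\Gamma=\rho\bar m$. Applying (7) with $(\rho G,\beta',\rho u)$ in place of $(G,\beta,u)$ gives
$$M^{n-1,\beta'}_{ij}=\rho^2(\Gamma-2sGu^2)+\rho uI-\rho(2G\beta-u-2sGu)J-IJ .$$
Comparing the coefficients of $1$, $I$, $J$ and $IJ$, we obtain
$$\begin{aligned}R_{ij}&:=M^{n,\beta}_{ij}-\frac smX_iX_j-\frac{\bar m}mM^{n-1,\beta'}_{ij}\\&\phantom{:}=\frac sm\Big[\rho m\bar m-2G(\beta\Gamma+y\bar m)J+ku^2IJ\Big].\end{aligned}\tag{8}$$
Choose $p_j=R_{jj}$. Then
$$R_{-j,j}-p_j=-\frac{2sku^2(1-j\tau)}m\le0,$$
so (6) holds with the $(n-1)$-resistant matrix $(\bar m/m)\mathbf M^{n-1,\beta'}$. Also $\sum_j\theta_jp_j\ge s\rho\bar m=s(m-s\Gamma)$, which is (5).

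It remains to prove $p_\pm\ge0$. Changing the signs of $\beta$ and $\tau$ exchanges $p_+$ and $p_-$, so we treat $p_+$. From now on $J=1-\tau=1+u-\beta\in[0,2]$, and we must show
$$P:=\rho m\bar m-2G(\beta\Gamma+y\bar m)J+ku^2J^2\ge0 .$$

**(c) Positivity when $u\le0$.** Since $m\ge\Gamma$ and $y\le0$, we have $P\ge\Gamma(\rho\bar m-2G\beta J)$. This is positive if $\beta\le0$. If $\beta>0$, then
$$\rho\bar m=G^2/\rho+2G\beta y+\rho ku^2\ge G^2+2G\beta u.$$
Hence $\rho\bar m-2G\beta J\ge G^2-2G\beta(1-\beta)>0$.

**(d) Positivity when $u>0$.** Put $\sigma=G-1$, so that $k=G^2-\sigma^2$. Expanding $m$ and $\bar m$ gives
$$P=G^2u^2(2y-J)^2+\Gamma K-\sigma^2u^2J^2,$$
where
$$K=\rho\Gamma+2Gy(u+y)-2GJ(\beta+y).$$
It therefore suffices to prove
$$\rho\Gamma\ge\sigma uJ\qquad\text{and}\qquad K\ge\sigma yJ.\tag{9}$$

For the first inequality, $\tau\ge-1$ gives $\beta\ge u-1$. Using the AM–GM inequality and $G\ge\sqrt k$,
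$$\rho\Gamma\ge\frac{G^2}\rho+\rho ku^2-2\rho Gu\ge2u(G\sqrt k-G)\ge2u(k-G)=2\sigma u\ge\sigma uJ .$$

For the second, put $t=y+\beta-1$ and $\epsilon=s/\rho$. Since $n\ge2$, we have $G\ge1/\rho$ and so $\epsilon\le\sigma$. Let
$$Q=G-y^2-2y\beta=\sigma+\beta^2-2t-t^2.$$
Substituting $J=1+y/\rho-\beta$ gives
$$\begin{aligned}K-\sigma yJ&=\frac{GQ}\rho+2Gt(1+t)-\sigma y(1-\beta)\\&=G(\epsilon Q+\beta^2+t^2)+\sigma\big(G-y(1-\beta)\big).\end{aligned}$$
The last term is nonnegative because $y(1-\beta)\le1-\beta^2\le G$.

If $t\le0$, then $t\ge-2$ implies $Q\ge0$, and we are done. If $t>0$, then
$$t\le\rho(1+\beta)+\beta-1\le2\rho\beta,$$
so $\epsilon t^2\le4s\rho\beta^2\le\beta^2$. Consequently,
$$\epsilon Q+\beta^2+t^2\ge\epsilon\sigma-2\epsilon t+t^2\ge(\epsilon-t)^2\ge0 .$$
This proves (9) and the lemma. ∎

#### 3.1.3 Tightest Bound

Combining Lemmas 2 and 3 gives pairs of updates that a test cannot tell apart.

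**Theorem 1 (Indistinguishable Updates).** Let $N\ge0$, $\zeta\in\mathbb R$ and $\gamma>0$. Suppose that either
$$\rho^{-2N}\gamma^2+2\gamma\max(\chi r,|\zeta|)=r^2-\zeta^2,\tag{10}$$
or
$$\zeta=0\quad\text{and}\quad\rho^{-2N}\gamma^2+(\rho^{-2N}-1)\chi r\gamma=r^2.\tag{11}$$
Then every $N$-pass test receives identical answers from two objectives in $\mathcal F$ whose scores, in the original coordinates, are $\boldsymbol\eta^\top\mathbf q+\zeta\pm\gamma$.

*Proof.* The matrix $(\rho^{-2N}-ij)_{ij}$ is $N$-resistant. This follows from Lemma 3 with $\beta=0$ if $N\ge1$, and from the definition if $N=0$.

Put $\alpha=\boldsymbol\eta^\top\mathbf a_0$, so that $|\alpha|=\chi r$. Start with
$$\mathbf v_j=(\zeta+j\gamma)\boldsymbol\eta,\qquad c_j=r^2+\mathbf a_0^\top\mathbf v_j,\qquad\psi_i=\mathbf a_0^\top\mathbf v_i.$$
Then
$$c_j-\psi_i-\mathbf v_i^\top\mathbf v_j=r^2-\zeta^2+j\gamma(\alpha-\zeta)-i\gamma(\alpha+\zeta)-ij\gamma^2.\tag{12}$$

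Under (10), decrease $c_j$ by $\gamma(|\alpha-\zeta|+j(\alpha-\zeta))$ and increase $\psi_i$ by $\gamma(|\alpha+\zeta|-i(\alpha+\zeta))$. Since $|\alpha-\zeta|+|\alpha+\zeta|=2\max(|\alpha|,|\zeta|)$, the matrix becomes $\gamma^2(\rho^{-2N}-ij)_{ij}$.

Under (11), put $\delta=\gamma^2+\chi r\gamma$. The diagonal entries of (12) equal $r^2-\gamma^2=\delta(\rho^{-2N}-1)$. The other entries are at most $r^2-\gamma^2+2\delta=\delta(\rho^{-2N}+1)$.

In both cases Lemma 2 applies. ∎

**Theorem 2 (Tightest Bound).** For every unit vector $\boldsymbol\eta$ and every $N\ge0$,
$$2\rho^Nr\big(\sqrt{1+\kappa^2}-\kappa\big)\le T_N^\star(\boldsymbol\eta)\le2\rho^Nr,\qquad\kappa=\chi\min\Big\{\rho^N,\frac{\rho^{-N}-\rho^N}2\Big\}.\tag{13}$$
The factor $\sqrt{1+\kappa^2}-\kappa$ is at least $\max\{1-\chi\rho^N,\,1/\sqrt3\}$. Moreover, for $N\ge1$,
$$\boxed{\;T_N^\star(\boldsymbol\eta)=\Big(\frac1C-\frac1L\Big)\Big(1-\sqrt{\frac CL}\Big)^N\|\mathbf g\|\quad\Longleftrightarrow\quad\boldsymbol\eta^\top\mathbf g=0.\;}$$

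*Proof.* Proposition 1 gives the upper bound. For the lower bound, take $\zeta=0$ and $\gamma=\rho^Nr(\sqrt{1+\kappa^2}-\kappa)$. This solves (10) or (11), according to which term attains the minimum in $\kappa$. A safe interval must contain both scores in Theorem 1, so its length is at least $2\gamma$.

The estimates on the factor follow from $\kappa\le\chi\rho^N$ and $\kappa\le1/\sqrt3$. If $\chi=0$, the two sides of (13) coincide.

For the converse, suppose that $N\ge1$, $\chi>0$ and $T_N^\star(\boldsymbol\eta)=2\rho^Nr$. Take a small $\zeta\ne0$ with the sign of $\boldsymbol\eta^\top\mathbf b_0$. Run Proposition 1 with $\mathbf q_0=\zeta\boldsymbol\eta$, and return the smallest closed interval containing the scores of all objectives consistent with the answers.

This test is safe. Hence there are two objectives with identical answers whose minimizers satisfy
$$\boldsymbol\eta^\top(\mathbf v_+-\mathbf v_-)\ge2\rho^Nr-\zeta^2.\tag{14}$$
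Add (4) at $\mathbf v_+$ and at $\mathbf v_-$. The left side is at least $\frac12\|\mathbf v_+-\mathbf v_-\|^2$, so (14) gives
$$\zeta\,\boldsymbol\eta^\top(\mathbf v_++\mathbf v_-)\le O(\zeta^2).\tag{15}$$

The initial record is fixed and the gradients are $L$-Lipschitz, so all records stay bounded as $\zeta\to0$. The minimizers lie in the initial sphere. Pass to a subsequence along which all these quantities converge. Inequalities (3), (4) and (14) hold in the limit, where they force
$$\mathbf v_\pm=\mathbf q_N\pm\rho^Nr\boldsymbol\eta,\qquad\Phi_N(\mathbf v_\pm)=0.$$

Now $\bar B_N$ averages $B_0,\dots,B_N$ with positive weights. By (3), therefore,
$$B_l(\mathbf v_\pm)=A_N(\mathbf v_\pm)-\|\mathbf v_\pm\|^2\qquad\text{for every }l.$$
Subtracting the two equations shows that $\boldsymbol\eta^\top\mathbf b_l$ does not depend on $l$. The recursion for $\mathbf q_n$ then gives $\boldsymbol\eta^\top\mathbf q_N=(1-\rho^N)\boldsymbol\eta^\top\mathbf b_0$.

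On the other hand, dividing (15) by $|\zeta|$ and taking the limit gives $(\boldsymbol\eta^\top\mathbf b_0)(\boldsymbol\eta^\top\mathbf q_N)\le0$. This is a contradiction. ∎

### 3.2 Sensitivity analysis tasks

#### 3.2.1 Sensitivity of coefficients

The criterion used in [1] is the tightness averaged over the coefficients. We bound it even when each coefficient receives its own $N$ passes.

**Corollary 1 (Sensitivity of coefficients).** We have
$$2\rho^Nr\Big(1-\frac{\rho^N}{\sqrt d}\Big)\le\frac1d\sum_{j=1}^dT_N^\star(\mathbf e_j)\le2\rho^Nr .$$
If a test must be safe for all differentiable convex losses, with no bound on $L$, then its worst-case tightness is at least $\|\mathbf g\|/C$ for every $\boldsymbol\eta$. This is the tightness that the sphere test of [2] attains with no pass.

*Proof.* For the first claim, average (13) and use $\sum_j|g_j|\le\sqrt d\,\|\mathbf g\|$. For the second, the test is safe for every finite $L$, so we may let $L\to\infty$ in (13). Then $\rho^N\to1$, $\kappa\to0$ and $2r\to\|\mathbf g\|/C$. ∎

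#### 3.2.2 Sensitivity of test instance labels

In this task the test knows a threshold as well as a direction. If $|\boldsymbol\eta^\top\mathbf q|\ge r$, the initial sphere already decides the sign of every nonzero score. Otherwise the relevant length is the radius of the section of the sphere by the hyperplane $\mathbf x^\top\mathbf w=0$.

**Corollary 2 (Sensitivity of test instance labels).** Let $\zeta=-\boldsymbol\eta^\top\mathbf q$ and suppose $|\zeta|<r$. Put $r_{\mathbf x}=\sqrt{r^2-\zeta^2}$ and $\nu=\rho^N\max(\chi r,|\zeta|)$. Then
$$\rho^N\Big(\sqrt{r_{\mathbf x}^2+\nu^2}-\nu\Big)\le\gamma_N^\star(\mathbf x)\le\rho^Nr_{\mathbf x}.$$
In particular, $0\le\rho^Nr_{\mathbf x}-\gamma_N^\star(\mathbf x)\le\rho^{2N}r$. If $\mathbf x$ is orthogonal to $\mathbf w_0^\star$ and $\mathbf g$, then $\gamma_N^\star(\mathbf x)=\rho^Nr$.

*Proof.* The lower bound is the positive root $\gamma$ of (10). Theorem 1 gives two indistinguishable objectives with scores $\pm\gamma$, and the test labels one of them wrongly.

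For the upper bound, work in the shifted coordinates, where the threshold is $\boldsymbol\eta^\top\mathbf v=\zeta$. Run Proposition 1 with $\mathbf q_0=\zeta\boldsymbol\eta$. By (4), $\Phi_N\le\rho^{2N}r_{\mathbf x}^2$ on this hyperplane.

The records determine a point $\mathbf z$ with $\Phi_N(\mathbf v)=\text{const}-\|\mathbf v-\mathbf z\|^2$. Return the side on which $\mathbf z$ lies, breaking a tie arbitrarily. Suppose the minimizer $\mathbf v$ lies on the other side at distance $\gamma$, and let $\bar{\mathbf v}$ be its projection onto the hyperplane. Then
$$\rho^{2N}r_{\mathbf x}^2\ge\Phi_N(\bar{\mathbf v})\ge\Phi_N(\mathbf v)+\gamma^2\ge\gamma^2 .$$
So the label is correct whenever the margin exceeds $\rho^Nr_{\mathbf x}$. ∎

## 4. Numerical Results

The numbers in this section are evaluations of closed formulas, not experiments on data sets.

### 4.1 Results on tightness after $N$ passes

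Table 1 evaluates (13) for $L/C=100$.

**Table 1.** Bounds on $T_N^\star(\boldsymbol\eta)/(2r)$, truncated to four decimals.

| $N$ | 1 | 5 | 10 | 20 | 40 |
|---|---|---|---|---|---|
| Upper bound, exact for $\chi=0$ | 0.9000 | 0.5904 | 0.3486 | 0.1215 | 0.0147 |
| Lower bound for $\chi=0.1$ | 0.8905 | 0.5588 | 0.3367 | 0.1201 | 0.0147 |
| Lower bound for $\chi=1$ | 0.8100 | 0.3486 | 0.2476 | 0.1076 | 0.0145 |

In general, once $\rho^N<s$, Theorem 2 gives $T_N^\star(\boldsymbol\eta)>2\rho^{N+1}r$ for every $\boldsymbol\eta$. From then on, knowing the score in advance is worth less than one pass.

### 4.2 Results on tightness without a pass

For $N=0$, Corollary 1 shows that convexity alone permits no improvement of the sphere test. The segment test of [1] reports narrower intervals without a pass. There is no conflict, because its derivation approximates a gradient and the resulting test is not safe.

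For example, take the squared hinge loss with $d=1$ and $C=1$. Start from the instances $(1,+1)$ and $(1/4,+1)$, and remove the second. Then $w_0^\star=20/33$ and $w_1^\star=22/33$. The sphere of [2] is $[20/33,\,26/33]$. The half space of [1, Theorem 2] is $w\ge26/33$, which excludes $w_1^\star$.

## 5. Conclusion

We asked how much is gained by spending all passes on one score of an updated classifier. In the worst case nothing is gained for scores orthogonal to the initial gradient, and at most a fraction $\rho^N$ is gained for the others. For a label, knowledge of the threshold replaces the radius of the initial sphere by the radius of its section, but leaves the rate unchanged.

The lower bounds concern deterministic tests that see the unchanged data through values and gradients, in dimension at least $2N+2$. The hard losses are general smooth convex functions of $\mathbf w$, so tests that exploit the form of the logistic or squared hinge loss are not covered. Randomized tests and the exact finite-$N$ value for $\chi>0$ remain open.
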